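# A PROXIMAL-TYPE HALFSPACE METHOD WITH $\widetilde O(\varepsilon^{-7/4})$ PROJECTIONS FOR GLOBALLY PSEUDO-MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper asks how many projections onto the feasible set are needed to bring the residual of a solvable Lipschitz variational inequality in a real Hilbert space below $\varepsilon$. Only these projections are counted, and computations that do not involve the feasible set are free. For pseudo-monotone operators, extragradient and subgradient extragradient methods use $O(\varepsilon^{-2})$ projections. We show that $O(\varepsilon^{-7/4}\log^4(1/\varepsilon))$ projections suffice, independently of the dimension, when the operator is pseudo-monotone on the whole space. If it is pseudo-monotone only on the feasible set, every deterministic method needs $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ projections in the worst case, even with complete knowledge of the operator.

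**Keywords.** Variational inequality, Pseudo-monotone operator, Subgradient extragradient method, Projection complexity, Cutting-plane method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $L$-Lipschitz continuous. The variational inequality $\mathrm{VI}(A,C)$ asks for $x^*\in C$ such that
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C. \tag{1.1}$$
We call $x\in C$ an *$\varepsilon$-solution* if
$$\operatorname{res}(x):=\|x-P_C(x-L^{-1}Ax)\|\le\varepsilon. \tag{1.2}$$
Throughout, $x_0$ is a starting point, and $R$ is a known upper bound for both $\|Ax_0\|/L$ and the distance from $x_0$ to a solution.

Many methods for (1.1) are designed for the case where $P_C$ is the expensive operation. Korpelevich's extragradient method [1] calls it twice per iteration. The subgradient extragradient method of Censor, Gibali and Reich [2] calls it once:
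$$\begin{cases}y_n=P_C(x_n-\tau Ax_n),\\ H_n=\{w:\langle x_n-\tau Ax_n-y_n,w-y_n\rangle\le0\},\\ x_{n+1}=P_{H_n}(x_n-\tau Ay_n).\end{cases} \tag{1.3}$$
If $A$ is pseudo-monotone on $C$ and $\tau=1/(2L)$, each iteration lowers $\|x_n-x^*\|^2$ by at least $\frac34\|x_n-y_n\|^2$, and $\operatorname{res}(y_n)\le3\|x_n-y_n\|$. Hence $O((R/\varepsilon)^2)$ projections give an $\varepsilon$-solution. This is the same order as for the extragradient method [3].

Alternated inertial variants were developed by Shehu, Dong and Liu [4] and by Jiang, Song, Islam and Peng [5]. The latter paper is our starting point. It views the halfspace step as a cheap substitute for a proximal step and studies weak convergence, but it does not lower the order of the projection count.

Better orders are known in other settings. For monotone operators, anchoring gives order $R/\varepsilon$, up to a logarithm in [6] and without it in [7]. For nonsmooth convex minimization, Thekumparampil et al. [8] reduce the number of projections from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Lower bounds for monotone problems with linearized constraints are studied in [9]. For pseudo-monotone problems in $\mathbb R^d$, the ellipsoid method of Anagnostides et al. [10] has complexity polynomial in $d$ and $\log(1/\varepsilon)$, which gives no bound in Hilbert space. To our knowledge, no dimension-free bound with exponent below $2$ was known for Lipschitz pseudo-monotone operators.

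**Motivation and proposed approach.** Can halfspaces and proximal-type steps save more than a constant fraction of the projections? To isolate this question, we use the following model. A method knows $A$, $L$, $R$, $x_0$ and $\varepsilon$, and may compute freely with them. It learns about $C$ only by calling $P_C$, and its cost is the number of these calls.

The answer depends on where pseudo-monotonicity holds. In [5], for example, the property is defined on $C$ but is also applied at points that may lie outside $C$. We prove that the two assumptions lead to different complexities.

1. If $A$ is pseudo-monotone on $H$, then $O\big((R/\varepsilon)^{7/4}\log^4(R/\varepsilon)\big)$ projections suffice (Theorem 4.1).
2. If $A$ is pseudo-monotone only on $C$, then deterministic methods need $\Omega\big((R/\varepsilon)^2/\log^2(R/\varepsilon)\big)$ projections in the worst case (Theorem 5.1). For this class, (1.3) is optimal up to logarithms.

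Our algorithm runs a cutting-plane method in a slowly growing subspace. It obtains deep cuts by solving variational inequalities over simple sets that protrude from the feasible set. Such a cut may be wrong, in that it may exclude the point we seek. By pseudo-monotonicity, this can happen only if the protrusion is correlated with one fixed unknown unit vector. We enlarge the subspace so that the protrusions stay nearly orthogonal, and therefore few cuts are wrong.

Several ingredients are borrowed. The center-of-gravity method and resisting oracles are classical [11], and log-concave weights were used against corrupted answers in [12]. We also use Nesterov's smoothing and acceleration [13], and a version for constraints of Allen-Zhu's recursive regularization [14]. The lower bound follows the zero-chain principle of [15].

Section 2 collects the tools, and Section 3 states the algorithm and its basic properties. Section 4 proves the upper bound, Section 5 constructs the worst-case example, and Section 6 concludes.

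## 2. PRELIMINARIES

We write $B(x,\rho)$ for a closed ball, $B:=B(0,1)$, $d_C$ for the distance to $C$, $N_C$ for the normal cone, and $t_+:=\max\{t,0\}$. For $v\neq0$ we set $\hat v:=v/\|v\|$, and $\hat0:=0$. The operator $w\mapsto\langle v,w\rangle v$ is denoted by $v\otimes v$.

**Definition 2.1.** The operator $A$ is *pseudo-monotone on* $D\subset H$ if
$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0,\qquad\forall x,y\in D.$$

Exchanging $x$ and $y$ and taking the contrapositive gives the equivalent form
$$\langle Ax,y-x\rangle>0\ \Rightarrow\ \langle Ay,y-x\rangle>0. \tag{2.1}$$

Since $P_C$ is nonexpansive, $\operatorname{res}$ is $3$-Lipschitz. If $x\in C$ and $\nu\in N_C(x)$, then $x=P_C(x+\nu/L)$, and so
$$\operatorname{res}(x)\le\|Ax+\nu\|/L. \tag{2.2}$$

**Lemma 2.1.** *Let $A$ be continuous and pseudo-monotone on $H$.*

(a) *([16]) $\mathrm{VI}(A,D)$ has a solution for every nonempty bounded closed convex set $D$.*

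(b) *The set $Z:=A^{-1}(0)$ is closed and convex.*

*Proof of (b).* We have $Z=\{z:\langle Av,v-z\rangle\ge0\ \ \forall v\in H\}$. One inclusion is pseudo-monotonicity. For the other, take $v=z-tAz$ and let $t\downarrow0$. □

**Lemma 2.2** (Grünbaum's inequality for log-concave densities [17])**.** *For a log-concave probability density on $\mathbb R^k$, every closed halfspace containing the centroid has probability at least $1/e$.*

**Lemma 2.3** ([18])**.** *Let $G:H\to\mathbb R$ be continuous and convex, with $\inf G<0$ and $G(x)=0$. Then every normal vector to $\{G\le0\}$ at $x$ is a nonnegative multiple of an element of $\partial G(x)$.*

The next lemma is Nesterov's method [13] in the form that we need.

**Lemma 2.4.** *Let a closed convex set $D$, a point $v_0\in D$, a continuous convex function $Q$ and a number $\eta>0$ be given. With $j$ projections onto $C$, one can find $p\in D$ and an affine function $\ell\le d_C$ with $\|\nabla\ell\|\le1$ such that*
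$$d_C(p)+Q(p)\le\ell(v)+Q(v)+\frac\eta2+\frac{2\|v-v_0\|^2}{\eta j^2},\qquad\forall v\in D. \tag{2.3}$$

*Proof.* Let $f$ be the Moreau envelope of $d_C$ with parameter $\eta$. It is convex and satisfies $d_C-\eta/2\le f\le d_C$. Its gradient $(v-P_Cv)/\max\{\eta,d_C(v)\}$ is $\eta^{-1}$-Lipschitz and has norm at most $1$. One projection gives both $f(v)$ and $\nabla f(v)$.

Put $\alpha_i=\eta i/2$, $\beta_i=\eta i(i+1)/4$ and $p_0=v_0$. For $i\ge1$, let $\ell_i$ be the linearization of $f$ at $w_i=(\beta_{i-1}p_{i-1}+\alpha_iv_{i-1})/\beta_i$. Let $v_i$ minimize
$$\Psi_i(v):=\tfrac12\|v-v_0\|^2+\sum_{l=1}^i\alpha_l(\ell_l+Q)(v)$$
over $D$, and put $p_i=(\beta_{i-1}p_{i-1}+\alpha_iv_i)/\beta_i$.

We claim that $\Psi_i(v_i)\ge\beta_i(f+Q)(p_i)$. This is trivial for $i=0$. By induction, strong convexity and $\alpha_i^2\le\eta\beta_i$,
$$\begin{aligned}\Psi_i(v_i)&\ge\beta_{i-1}(f+Q)(p_{i-1})+\tfrac12\|v_i-v_{i-1}\|^2+\alpha_i(\ell_i+Q)(v_i)\\&\ge\beta_i\Big[(\ell_i+Q)(p_i)+\frac{\|p_i-w_i\|^2}{2\eta}\Big]\ge\beta_i(f+Q)(p_i).\end{aligned}$$
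Now take $p=p_j$ and $\ell=\beta_j^{-1}\sum_{l\le j}\alpha_l\ell_l$. □

## 3. PROPOSED ALGORITHM

Sections 3 and 4 use the following assumptions. Sequential weak continuity is not needed.

**Condition 1.** *$C\subset H$ is nonempty, closed and convex.*

**Condition 2.** *$A$ is $L$-Lipschitz continuous and pseudo-monotone on all of $H$.*

**Condition 3.** *$\mathrm{VI}(A,C)$ has a solution $x^*\in B(x_0,R)$, and $\|Ax_0\|\le LR$.*

The inner routine halves the radius of a ball that contains the solution of a slightly perturbed problem. Its input is described as follows.

**Definition 3.1.** Let $N\ge1$ be an integer, and let $Q$ be the sum of $\sigma\|\cdot\|^2$ and a continuous affine function. The triple $(Q,\bar x,\rho)$ is *$N$-admissible with target $x^\dagger$* if

(a) $\sigma\ge1/(N\rho)$, and $\|\nabla Q\|\le1$ on $B(\bar x,2\rho)$;

(b) $x^\dagger\in B(\bar x,\rho)$ solves $\mathrm{VI}(A,\{d_C+Q\le0\})$, and $Ax^\dagger\ne0$.

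The routine does not know the target. We state and analyze it for $\bar x=0$ and $\rho=1$. In general, it is applied to $(C-\bar x)/\rho$, $A(\bar x+\rho\,\cdot)$ and $Q(\bar x+\rho\,\cdot)/\rho$, and its output is mapped back. This change of variables preserves admissibility and the number of projections.

---

**Algorithm 1** (localization)

Set
$$n=100N,\quad\eta=\frac1n,\quad\kappa=n^{1/4},\quad c=\kappa\eta,\quad M=\lceil64\ln n\rceil,\quad T=400(M+2)\lceil n^{3/2}\rceil.$$
Start with the operator $\Gamma_0=0$ and the function $\Lambda_0=0$. For $t=1,\dots,T$, perform Steps 1–4.

**Step 1.** Let $U_t$ be the span of the eigenvectors of $\Gamma_{t-1}$ with eigenvalue greater than $M$. Let $y_t$ be the centroid of the density proportional to $e^{-\Lambda_{t-1}}$ on $B\cap U_t$. Put
$$D_t:=y_t+c\,(B\cap U_t^\perp).$$

**Step 2.** Apply Lemma 2.4 with $D=D_t$, $v_0=y_t$ and $j=\lceil2\kappa\rceil$ to obtain $p_t$ and $\ell_t$. Evaluate $d_C(p_t)$.

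**Step 3.** There are two cases.

- *Feasibility step.* If $d_C(p_t)+Q(p_t)>-4\eta$, put $\varphi_t:=\ell_t+Q$ and $d_t:=0$.
- *Operator step.* Otherwise, let $z_t$ solve $\mathrm{VI}(A,D_t+\eta B)$, and put $d_t:=p_t-P_{D_t}z_t$ and
$$\varphi_t(v):=\begin{cases}\langle Az_t,v-z_t\rangle/\|Az_t\|,&Az_t\ne0,\\ \eta,&Az_t=0.\end{cases}$$

**Step 4.** Let $w_t$ minimize $\varphi_t$ over $D_t$. Write $\nabla\varphi_t(w_t)=a_t+r_t$ with $a_t\in U_t$ and $r_t\in U_t^\perp$. Put
$$h_t(v):=\Big(1+\frac{\langle a_t,v-y_t\rangle}{\eta+c\|r_t\|}\Big)_+,\qquad\Lambda_t:=\Lambda_{t-1}+h_t,$$
$$\Gamma_t:=\Gamma_{t-1}+\hat r_t\otimes\hat r_t+\hat d_t\otimes\hat d_t.$$

**Output** a minimizer of $\Phi(v):=\sum_{t\text{ operator step}}\varphi_t(v)_+$ over
$$E:=\{v\in B:\ \varphi_t(v)\le0\text{ for every feasibility step }t\}.$$

---

We define $U_{T+1}$ as in Step 1. Lebesgue measure on the subspace $\{0\}$ means the unit point mass. Only Step 2 calls $P_C$. The implicit step defining $z_t$ does not involve $C$, and it has a solution by Lemma 2.1.

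The outer routine calls Algorithm 1 with increasingly strong regularization.

---

**Algorithm 2**

Given $0<\varepsilon\le R/2$, set
$$\delta=\frac{\varepsilon}{30},\quad\rho_j=2^{1-j}R,\quad J=\lceil\log_2(\rho_0/\delta)\rceil,\quad N=\lceil64J\rho_0/\delta\rceil.$$

**Step 1.** If $Z=A^{-1}(0)$ is nonempty, apply Lemma 2.4 with $D=Z$, $v_0=P_Zx_0$, $Q=0$, $\eta=\delta$ and $j=\lceil4\rho_0/\delta\rceil$. If the resulting point satisfies $d_C(p)\le3\delta$, output $P_Cp$ and stop.

**Step 2.** Put $Q_0(v):=\delta\big(\|v-x_0\|^2/\rho_0^2-1\big)$. For $j=0,\dots,J-1$, let $x_{j+1}$ be the output of Algorithm 1 for $(Q_j,x_j,\rho_j)$, and put
$$q_{j+1}(v):=\frac{\|v-x_{j+1}\|^2-\rho_{j+1}^2}{N\rho_{j+1}},\qquad Q_{j+1}:=Q_j+q_{j+1}.$$

**Step 3.** Output $P_Cx_J$.

---

We first record three properties of Algorithm 1 on an admissible input. Since $n\ge100$, we have $D_t+2\eta B\subset B(0,2)$. On this ball, $d_C+Q$ and all the functions $\varphi_t$ are $2$-Lipschitz.

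**Lemma 3.1.** *For $1\le t\le T$, we have $U_t\subset U_{t+1}$, $\|\Gamma_t\|\le M+2$ and $\dim U_{t+1}\le2t/M$.*

*Proof.* The subspaces $U_t$ and $U_t^\perp$ are invariant under $\Gamma_{t-1}$, whose norm on $U_t^\perp$ is at most $M$. Both $r_t$ and $d_t$ lie in $U_t^\perp$. Hence $\Gamma_t$ agrees with $\Gamma_{t-1}$ on $U_t$, preserves $U_t^\perp$, and has norm at most $M+2$ there. The first two claims follow by induction. The third holds because $\Gamma_t$ is positive semidefinite with trace at most $2t$. □

Put $\psi_t:=\varphi_t$ in an operator step and $\psi_t:=\varphi_t+6\eta$ in a feasibility step.

**Lemma 3.2.** *For every $t$ and every $v\in H$,*
$$h_t(v)\le\frac{\psi_t(v)_+}{\eta}+\frac{|\langle\hat r_t,v\rangle|}{c}. \tag{3.1}$$

*Proof.* We first show that $\psi_t\ge\eta$ on $D_t$. In a feasibility step, (2.3) gives $\varphi_t\ge d_C(p_t)+Q(p_t)-\eta>-5\eta$ on $D_t$. In an operator step with $Az_t\ne0$, test the variational inequality for $z_t$ at $v-\eta Az_t/\|Az_t\|$, where $v\in D_t$. This gives $\varphi_t(v)\ge\eta$. The case $Az_t=0$ is immediate.

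Optimality of $w_t$ gives $\langle r_t,w_t-y_t\rangle=-c\|r_t\|$. Also $\langle a_t,w_t-y_t\rangle=\langle r_t,y_t\rangle=0$. By convexity, for every $v\in H$,
$$\psi_t(v)\ge\eta+\langle a_t+r_t,v-w_t\rangle=\eta+c\|r_t\|+\langle a_t,v-y_t\rangle+\langle r_t,v\rangle.$$
Dividing by $\eta+c\|r_t\|$ and taking positive parts yields (3.1). □

**Lemma 3.3.** *Every $v\in B$ satisfies $\Lambda_T(v)>0.08\,T$.*

*Proof.* Let $k_t=\dim U_t$ and $I_t=\int_{B\cap U_t}e^{-\Lambda_{t-1}}$, so that $I_1=1$. The density in Step 1 is log-concave, and $h_t\ge1$ on $\{w:\langle a_t,w-y_t\rangle\ge0\}$. Lemma 2.2 therefore gives
$$\int_{B\cap U_t}e^{-\Lambda_t}\le\big(1-e^{-1}(1-e^{-1})\big)I_t\le e^{-1/4}I_t.$$
This also holds when $a_t=0$, since then $h_t\equiv1$.

By Lemma 3.1, $\Lambda_t(w)$ depends only on $P_{U_t}w$. Moreover, $B\cap U_{t+1}\subset(B\cap U_t)\times[-1,1]^{k_{t+1}-k_t}$. Writing $U=U_{T+1}$ and $k=\dim U$, we obtain
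$$I_{T+1}\le2^ke^{-T/4}. \tag{3.2}$$

Suppose that $\Lambda_T(v)\le0.08\,T$ for some $v\in B$. If $k=0$, this contradicts (3.2) at once, so let $k\ge1$. Put $\vartheta=\eta/100$. The set
$$(1-\vartheta)P_Uv+\vartheta(B\cap U)$$
lies in $B\cap U$, within distance $2\vartheta$ of $P_Uv$, and has volume at least $(2\vartheta/\sqrt k)^k$. Each $h_t$ is $(2/\eta)$-Lipschitz, so $\Lambda_T\le0.12\,T$ on this set. Comparison with (3.2) gives
$$0.13\,T\le k\ln(\sqrt k/\vartheta).$$
However, $k\le2T/M\le900\,n^{3/2}$, and hence $\sqrt k/\vartheta\le3000\,n^{7/4}\le n^4$. The right-hand side is thus at most $(2T/M)\cdot4\ln n\le T/8$, a contradiction. □

## 4. CONVERGENCE ANALYSIS

The first lemma bounds the total error of the cuts made at infeasible points.

**Lemma 4.1.** *Assume Conditions 1 and 2, and let $(Q,0,1)$ be $N$-admissible with target $x^\dagger$. Then $x^\dagger\in E$ and*
$$\Phi(x^\dagger)\le12\kappa^2(M+2). \tag{4.1}$$

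*Proof.* In a feasibility step, $\varphi_t(x^\dagger)\le(d_C+Q)(x^\dagger)\le0$. Hence $x^\dagger\in E$.

Let $u=Ax^\dagger/\|Ax^\dagger\|$, and consider an operator step. Since $(d_C+Q)(p_t)\le-4\eta$, the point $p_t-2\eta u$ belongs to $\{d_C+Q\le0\}$. The variational inequality for $x^\dagger$ gives $\langle u,p_t-x^\dagger\rangle\ge2\eta$. As $\|z_t-P_{D_t}z_t\|\le\eta$, it follows that
$$\langle u,z_t-x^\dagger\rangle\ge\eta-\langle u,d_t\rangle. \tag{4.2}$$

If $\langle u,d_t\rangle<\eta$, then (4.2) and (2.1) imply $\langle Az_t,z_t-x^\dagger\rangle>0$. In that case $Az_t\ne0$ and $\varphi_t(x^\dagger)<0$.

Thus only steps with $\langle u,d_t\rangle\ge\eta$ contribute to $\Phi(x^\dagger)$. Since $\|d_t\|\le2c$, these steps satisfy $\langle u,\hat d_t\rangle\ge1/(2\kappa)$. By Lemma 3.1,
$$\sum_{t=1}^T\langle u,\hat d_t\rangle^2\le\langle\Gamma_Tu,u\rangle\le M+2,$$
so there are at most $4\kappa^2(M+2)$ of them. Each contributes at most $\max\{\eta,\|x^\dagger-z_t\|\}\le3$. □

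**Lemma 4.2.** *Assume Conditions 1 and 2, and let $(Q,\bar x,\rho)$ be $N$-admissible with target $x^\dagger$. Then Algorithm 1 uses $O(N^{7/4}\log(2N))$ projections, and its output $x^+\in B(\bar x,\rho)$ satisfies*
$$\|x^+-x^\dagger\|<\rho/2.$$

*Proof.* The number of projections is $T(\lceil2\kappa\rceil+1)$, which has the stated order. For the estimate, take $\bar x=0$ and $\rho=1$. The set $E$ is nonempty and weakly compact, so $x^+$ exists.

Suppose that $\|x^+-x^\dagger\|\ge1/2$, and let $v=(x^++x^\dagger)/2$. In a feasibility step, the strong convexity of $Q$ gives
$$\varphi_t(v)\le-\frac{\|x^+-x^\dagger\|^2}{4N}\le-\frac1{16N}<-6\eta,$$
so $\psi_t(v)<0$. Since $\Phi$ is convex and $\Phi(x^+)\le\Phi(x^\dagger)$, Lemma 4.1 yields
$$\sum_{t=1}^T\psi_t(v)_+=\Phi(v)\le12\kappa^2(M+2).$$
By Lemma 3.1 and the Cauchy–Schwarz inequality, $\sum_t|\langle\hat r_t,v\rangle|\le\sqrt{T(M+2)}$. We now sum (3.1) and use $\kappa^2/\eta=c^{-2}=n^{3/2}$ to get
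$$\Lambda_T(v)\le12(M+2)n^{3/2}+\sqrt{T(M+2)n^{3/2}}\le0.03\,T+0.05\,T.$$
This contradicts Lemma 3.3. □

We turn to Algorithm 2. Put $G_j:=d_C+Q_j$ and $S_j:=\{G_j\le0\}$. Each $S_j$ is bounded, closed and convex.

As long as the calls to Algorithm 1 are well defined, $\|x_{j+1}-x_j\|\le\rho_j$, so the balls $B(x_j,2\rho_j)$ are nested. On $B(x_i,2\rho_i)$ we have $\|\nabla q_i\|\le4/N$ and $|q_i|\le3\rho_i/N$. By the choice of $N$, the following bounds therefore hold on $B(x_j,2\rho_j)$:
$$|Q_j-Q_0|\le\frac\delta{16},\qquad\|\nabla(Q_j-Q_0)\|\le\frac{\delta}{16\rho_0},\qquad\|\nabla Q_j\|\le\frac{5\delta}{\rho_0}\le\frac12. \tag{4.3}$$

**Lemma 4.3.** *Assume Conditions 1–3, and suppose that Algorithm 2 does not stop in Step 1. Then, for $0\le j\le J$, we have $\inf G_j<0$, and $(Q_j,x_j,\rho_j)$ is $N$-admissible with a target $x_j^\dagger$ satisfying $d_C(x_j^\dagger)\le2\delta$.*

*Proof.* First, $A$ has no zero $v\in B(x_0,2\rho_0)$ with $d_C(v)\le2\delta$. Such a zero would satisfy $\|v-P_Zx_0\|\le2\rho_0$, and (2.3) would give $d_C(p)\le3\delta$ in Step 1.

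Part (a) of Definition 3.1 follows from (4.3) and the definition of $Q_j$. For $j=0$ we use $N\ge\rho_0/\delta$. Every $v\in S_j\cap B(x_j,\rho_j)$ satisfies $d_C(v)\le-Q_j(v)\le2\delta$ by (4.3), and hence $Av\ne0$. It remains to prove by induction that $\inf G_j<0$ and that $\mathrm{VI}(A,S_j)$ has a solution in $B(x_j,\rho_j)$.

For $j=0$, we have $G_0(x^*)\le-3\delta/4$ and $S_0\subset B(x_0,\rho_0)$, so Lemma 2.1 applies.

Suppose the claim holds for some $j<J$. By Lemma 4.2, $x_{j+1}$ is well defined and $q_{j+1}(x_j^\dagger)<0$. Thus $G_{j+1}(x_j^\dagger)<0$. Let $x_{j+1}^\dagger$ solve $\mathrm{VI}(A,S_{j+1})$.

If $q_{j+1}(x_{j+1}^\dagger)>0$, then $G_j(x_{j+1}^\dagger)<0$, so $x_{j+1}^\dagger$ is an interior point of $S_j$. Since $Ax_j^\dagger\neq0$, this gives $\langle Ax_j^\dagger,x_{j+1}^\dagger-x_j^\dagger\rangle>0$. By (2.1),
$$\langle Ax_{j+1}^\dagger,x_j^\dagger-x_{j+1}^\dagger\rangle<0.$$
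This is impossible because $x_j^\dagger\in S_{j+1}$. Hence $x_{j+1}^\dagger\in B(x_{j+1},\rho_{j+1})$. □

**Theorem 4.1.** *Assume Conditions 1–3, and let $0<\varepsilon\le R/2$. Then Algorithm 2 returns an $\varepsilon$-solution of $\mathrm{VI}(A,C)$. It accesses $C$ only through*
$$O\Big(\big(R/\varepsilon\big)^{7/4}\log^4\big(R/\varepsilon\big)\Big)$$
*projections, where the implied constant is absolute.*

*Proof.* Step 1 uses $O(R/\varepsilon)$ projections. By Lemmas 4.2 and 4.3, Step 2 uses $O(JN^{7/4}\log N)$. Since $J=O(\log(R/\varepsilon))$ and $N=O(JR/\varepsilon)$, the count follows.

If the algorithm stops in Step 1, then $Ap=0$, and (2.2) gives $\operatorname{res}(P_Cp)\le\|AP_Cp\|/L\le3\delta$.

Otherwise, let $x=x_J^\dagger$. Since $Ax\neq0$, the point $x$ is not interior to $S_J$, so $G_J(x)=0$. By Lemma 2.3, there are $\lambda>0$ and $\nu\in\partial d_C(x)$ with
$$Ax=-\lambda\big(\nu+\nabla Q_J(x)\big). \tag{4.4}$$

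We claim that $x\notin C$. If $x\in C$, then $\langle\nu,x-x^*\rangle\ge0$ and $Q_J(x)=0$. By (4.3), $Q_0(x)\ge-\delta/16$. Using the convexity of $Q_0$ and $\|x-x^*\|\le3\rho_0$, we obtain
$$\langle\nabla Q_J(x),x-x^*\rangle\ge Q_0(x)-Q_0(x^*)-\frac{3\delta}{16}\ge\frac\delta2.$$
Then (4.4) gives $\langle Ax,x-x^*\rangle<0$, which contradicts (1.1) and pseudo-monotonicity. This proves the claim.

Consequently, $\nu$ is a unit vector in $N_C(P_Cx)$. Also $\|Ax\|\le LR+2L\rho_0=\frac52L\rho_0$. From (4.3) and (4.4),
$$\lambda\le2\|Ax\|\le5L\rho_0,\qquad\|Ax+\lambda\nu\|=\lambda\|\nabla Q_J(x)\|\le25L\delta.$$
As $\|x-P_Cx\|\le2\delta$, inequality (2.2) yields $\operatorname{res}(P_Cx)\le27\delta$. Finally, $\|P_Cx_J-P_Cx\|\le\rho_J\le\delta$, and therefore
$$\operatorname{res}(P_Cx_J)\le30\delta=\varepsilon.\qquad\square$$

## 5. A WORST-CASE EXAMPLE

This section shows that Theorem 4.1 fails if pseudo-monotonicity is assumed only on $C$. We begin with a finite-dimensional operator.

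**Example 5.1.** For $s\in\mathbb R^m$, put $\omega_i(s)=e^{1-s_i}$, $W_0=0$ and $W_i=\omega_1+\dots+\omega_i$. Define
$$\pi_i(s):=\min\{W_i,1\}-\min\{W_{i-1},1\},\qquad F(s):=-\frac{\pi(s)}{\|\pi(s)\|}.$$
Thus $\pi(s)$ keeps the first unit of mass of $\omega(s)$. We have $\pi\ge0$ and $\pi_1>0$, and for $i\ge2$,
$$s_{i-1}\le1\ \Rightarrow\ F_i(s)=0. \tag{5.1}$$

**Lemma 5.1.** *The operator $F$ is $\sqrt2$-Lipschitz and pseudo-monotone on $\mathbb R^m$.*

*Proof.* Where $W_{l-1}\le1\le W_l$, we have $\pi=(\omega_1,\dots,\omega_{l-1},1-W_{l-1},0,\dots,0)$. Where $W_m\le1$, we have $\pi=\omega$. Each $W_l$ is convex, so these regions divide any line into finitely many intervals. On each interval, the derivatives along the line satisfy
$$\|\dot\pi\|^2\le\big(\|\pi\|_\infty^2+\|\pi\|^2\big)\|\dot s\|^2\le2\|\pi\|^2\|\dot s\|^2.$$
Hence $\|\dot F\|\le\|\dot\pi\|/\|\pi\|\le\sqrt2\|\dot s\|$.

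Next, write $\pi_i=\theta_i\omega_i$. The vector $\theta$ has the form $(1,\dots,1,\xi,0,\dots,0)$ with $\xi\in[0,1]$, and any two such vectors are comparable coordinatewise. Moreover, $\langle\theta,\omega\rangle\le1$, with equality whenever $\theta\ne(1,\dots,1)$.

Suppose that $\langle F(s),s'-s\rangle\ge0>\langle F(s'),s'-s\rangle$, and mark the quantities at $s'$ with primes. The inequality $e^t\ge1+t$ gives
$$\langle\theta,\omega'\rangle\ge\langle\theta,\omega\rangle,\qquad\langle\theta',\omega\rangle>\langle\theta',\omega'\rangle.$$
These inequalities exclude $\theta=\theta'$. If $\theta\le\theta'$, then $\langle\theta',\omega'\rangle>\langle\theta,\omega'\rangle\ge\langle\theta,\omega\rangle=1$. If $\theta'\le\theta$, then $\langle\theta,\omega\rangle\ge\langle\theta',\omega\rangle>\langle\theta',\omega'\rangle=1$. Both conclusions are impossible. □

We now embed this example so that the operator is known but each projection reveals only one new coordinate direction.

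**Theorem 5.1.** *Let $m\ge3$, $a=2+\ln(2m)$, $R=a\sqrt m$ and $x_0=0$. There is a $5$-Lipschitz operator $A$ on $H=(\ell^2)^{2m}$ with the following property. For every deterministic method that knows $A$ and makes at most $m-2$ projections, there is a nonempty closed convex set $C$ such that*

(i) *$A$ is pseudo-monotone on $C$, and Condition 3 holds with $L=5$;*

(ii) *the output of the method is not an $\varepsilon$-solution for $\varepsilon=1/6$.*

*Hence, if pseudo-monotonicity is assumed only on $C$, deterministic methods need $\Omega\big((R/\varepsilon)^2/\log^2(R/\varepsilon)\big)$ projections in the worst case.*

*Proof.* **The operator.** Write $x\in H$ as $(\xi_1,\dots,\xi_m;\xi_1',\dots,\xi_m')$, and fix a unit vector $v_0\in\ell^2$. For $i\ge1$, put $s_i(x)=\sqrt2\|\xi_i\|$, and let $b_i(x)$ be the projection of $\sqrt2\xi_i$ onto the unit ball of $\ell^2$. Put $b_0(x)=v_0$, and define
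$$Ax:=\sqrt2\,\big(0,\dots,0;\ F_1(s(x))\,b_0(x),\ \dots,\ F_m(s(x))\,b_{m-1}(x)\big).$$
The maps $s$ and $(b_i)_i$ are $\sqrt2$-Lipschitz, while $|F_i|\le1$ and $\|b_i\|\le1$. By Lemma 5.1, $A$ has Lipschitz constant at most $\sqrt2(2+\sqrt2)<5$. Also $\|Ax\|\le\sqrt2$.

**The feasible set.** Given unit vectors $v_1,\dots,v_m\in\ell^2$, let $e_i\in H$ have components $\xi_i=v_i/\sqrt2$ and $\xi_i'=v_{i-1}/\sqrt2$, and all others zero. The vectors $e_i$ are orthonormal. Put
$$C:=\Big\{\sum_{i=1}^m s_ie_i:\ s\in[0,a]^m\Big\},\qquad\text{so that}\qquad P_Cx=\sum_{i=1}^mP_{[0,a]}(\langle x,e_i\rangle)\,e_i.$$
For $x=\sum_is_ie_i\in C$, we have $s(x)=s$, and (5.1) gives $\langle Ax,e_i\rangle=F_i(s)$. Hence $A$ is pseudo-monotone on $C$. Since $F\le0$ coordinatewise, the point $a\sum_ie_i$ is a solution, and its norm is $R$. This proves (i).

**The residual.** Let $x=\sum_is_ie_i\in C$ with $s_m=0$. Then $\sum_i\pi_i=1$, so $\|\pi\|\ge m^{-1/2}$. A coordinate with $s_i>a-1$ has $\pi_i\le\omega_i<1/(2m)$. The part of $\pi$ on such coordinates therefore has norm at most $\|\pi\|/2$.

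On the remaining coordinates, $F(s)$ has norm at least $\sqrt3/2$, and $s_i-F_i(s)/5\in[0,a]$. Thus
$$\operatorname{res}(x)\ge\sqrt3/10>1/6. \tag{5.2}$$

**The choice of $v_1,\dots,v_m$.** We may assume that the method makes exactly $m-2$ queries. At the $t$-th query, choose $v_t$ orthogonal to all $\ell^2$-components of the first $t$ query points. Then the $t$-th query is orthogonal to every $e_i$ with $i>t$. Its projection therefore depends only on $v_0,\dots,v_t$ and can be returned immediately.

After the last query, choose $v_{m-1}$ and $v_m$ orthogonal to all components of all queries and of the output $x$. Every answer is then correct for the resulting set $C$, and $\langle x,e_m\rangle=0$. Either $x\notin C$, or (5.2) applies. This proves (ii).

The last assertion follows from $R/\varepsilon=6(2+\ln(2m))\sqrt m$. □

## 6. CONCLUSION

For Lipschitz operators that are pseudo-monotone only on the feasible set, the subgradient extragradient method already uses the optimal number of projections among deterministic methods, up to logarithmic factors. No deterministic choice of inertia, relaxation or stepsizes can lower the exponent $2$ for this class. When pseudo-monotonicity holds on the whole space, the exponent drops to at most $7/4$, because values of the operator at infeasible points then carry usable information.

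The upper bound concerns projections only. Algorithm 2 uses exact centroids, exact implicit steps on simple sets, and projections onto $A^{-1}(0)$, and we give no bound on the work these require. We also do not know whether $7/4$ is the optimal exponent.
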